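# Efficient Robust Learning of Gaussian Tree Models via a Comparison Inequality for Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gayen, Kale and Sen showed that $O(\frac n\varepsilon\log\frac n\delta)$ samples suffice to find an $\varepsilon$-approximate tree for an $n$-variate Gaussian tree model. They left open the case of adversarially corrupted samples.

We give a polynomial-time algorithm that tolerates an $\eta$-fraction of corruptions and uses
$$\widetilde O\left(\frac n\varepsilon+\frac{\eta^2n^2}{\varepsilon^2}\right)$$
samples, for every $\varepsilon\ge C\eta^2\log^2(1/\eta)$. It needs no assumption on degrees, edge strengths or the condition number. Up to logarithmic factors, the first term is necessary for every algorithm, and the second is necessary for every statistical query algorithm that makes polynomially many queries. At $\eta=0$ our bounds give the exact order $\Theta((n\log n+\log(1/\delta))/\varepsilon)$.

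The main tool is a dimension-free inequality that compares the precision matrices of two Gaussian tree models on different trees.

## 1 Introduction

A Gaussian graphical model describes a normal distribution $P=N(\mu,\Sigma)$ on $\mathbb R^n$ through the graph of nonzero off-diagonal entries of $\Sigma^{-1}$. We call $P$ *$T$-structured* if this graph is contained in a spanning tree $T$ of $[n]$, and *tree-structured* if this holds for some $T$. Let $P_T$ be the $T$-structured distribution that minimizes $\mathsf{D_{KL}}(P\|\cdot)$. For a tree-structured $P$, a tree $T$ is *$\varepsilon$-approximate* if $\mathsf{D_{KL}}(P\|P_T)\le\varepsilon$.

The algorithm of Chow and Liu [CL68] returns a maximum spanning tree of the empirical mutual informations. Gayen, Kale and Sen [GKS24], and independently Wang et al. [WGTAB24], proved that $O(\frac n\varepsilon\log\frac n\delta)$ samples make this tree $\varepsilon$-approximate with probability $1-\delta$. They also proved that $\Omega(n/\varepsilon)$ samples are necessary.

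A single outlier can destroy this guarantee, and [GKS24] pose robust learning as an open problem. We use the strong contamination model. Samples $X_1,\dots,X_m$ are drawn independently from $P$. An adversary inspects them and replaces at most $\eta m$ of them by arbitrary points. The learner knows $\eta$ and receives the resulting *$\eta$-corrupted sample* $Y_1,\dots,Y_m$.

Two natural approaches fall short. Estimating each pair of coordinates robustly leaves an error of order $\eta$ on every edge, and these errors accumulate with $n$. Robust estimators for general Gaussians [DKK+16, DKK+17] have dimension-free error, but they ignore the tree and use $\widetilde O(n^2/\varepsilon)$ samples. We determine how much of the saving from the tree structure survives corruption.

### 1.1 Our results

We begin with the main tool. For a zero-mean Gaussian $Q$ with covariance $\Sigma_Q$, write $|x|_Q^2=x^\top\Sigma_Q^{-1}x$. Call a linear form *local* if it involves at most two coordinates. Let $|x|_{\rm loc}$ be the maximum of $|u(x)|$ over local forms $u$ with variance at most $1$ under $P$.

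**Lemma 1.1 (Comparison inequality).** *There is an absolute constant $C_0$ such that any two zero-mean tree-structured Gaussians $P$ and $Q$, on possibly different trees, satisfy*
$$\big|\,|x|_Q-|x|_P\,\big|\le C_0\sqrt{\mathsf{D_{KL}}(P\|Q)}\;|x|_{\rm loc}\qquad\text{for all }x\in\mathbb R^n.$$

The inequality stays useful when the divergence is large, because $|x|_{\rm loc}$ can be controlled from two-dimensional marginals. It leads to our main theorem.

**Theorem 1.2 (Robust structure learning).** *There are an absolute constant $C$ and a $\mathrm{poly}(n,m)$-time algorithm with the following guarantee. Let $n\ge2$, $\varepsilon,\delta\in(0,1)$ and $\eta\in[0,1/10]$, with $\varepsilon\ge C\eta^2\log^2(1/\eta)$. Put $\ell=\log(n/\delta)$. The algorithm receives an $\eta$-corrupted sample of size*
$$m\ge C\left(\frac{n\log n+\log(1/\delta)}{\varepsilon}+\frac{\eta^2n^2\ell}{\varepsilon^2}+\frac{\eta n\ell^2}{\varepsilon}\right)$$
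*from a tree-structured $P=N(\mu,\Sigma)$. With probability at least $1-\delta$, it outputs a tree $T$ and a zero-mean $T$-structured Gaussian $Q$ with $\mathsf{D_{KL}}(N(0,\Sigma)\|Q)\le\varepsilon$. In particular, $T$ is $\varepsilon$-approximate for $P$.*

When $\ell^3=O(n)$, the first two terms absorb the third, by the AM–GM inequality. In that range:

- For $\eta\le\sqrt{\varepsilon/n}$, the sample size of [GKS24] still suffices.
- For constant $\varepsilon$ and $\eta=n^{-a}$ with $0<a\le1/2$, the sample size is $\widetilde O(n^{2-2a})$.
- In general, the saving over $n^2/\varepsilon$ is a factor $\min\{n,\varepsilon/\eta^2\}$, up to logarithms.

At $\eta=0$ the algorithm is Chow–Liu, and the theorem replaces the term $n\log(1/\delta)$ of [GKS24, WGTAB24] by $\log(1/\delta)$.

The first term is optimal up to a constant. The restriction on $\varepsilon$ is necessary up to the factor $\log^2(1/\eta)$.

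**Theorem 1.3.** *Let $n$ be sufficiently large, $\varepsilon\in(0,1)$ and $\delta\le1/10$. Even for $\eta=0$, finding an $\varepsilon$-approximate tree with probability $1-\delta$ requires $\Omega((n\log n+\log(1/\delta))/\varepsilon)$ samples. If $\varepsilon\le\eta^2/100$, no sample size suffices.*

For the second term we prove a statistical query (SQ) lower bound. The oracle $\mathrm{VSTAT}(m)$ of [FGRVX17] models access to $m$ samples from a distribution $D$. On a query $g:\mathbb R^n\to[0,1]$ with $p=\mathbb E_Dg$, it returns any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

**Theorem 1.4.** *There is an absolute constant $c>0$ such that the following holds for sufficiently large $n$. Let $\varepsilon\in(0,1)$ and $\eta\in(0,1/2]$, and suppose that*
$$\log_2n\le L\le \frac{c\,\eta^2n}{\varepsilon},\qquad m\le\frac{c\,\eta^2n^2}{L^2\varepsilon^2}.$$
*Consider an algorithm with $\mathrm{VSTAT}(m)$ access to $(1-\eta)P+\eta B$. Suppose that, for every zero-mean tree-structured Gaussian $P$ and every distribution $B$, it finds an $\varepsilon$-approximate tree for $P$ with probability at least $2/3$. Then it makes at least $2^L/8$ queries.*

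Take $L=\log_2^2(n/\varepsilon)$. If this value is admissible, improving the second term beyond logarithmic factors takes superpolynomially many queries. Otherwise $\eta^2n^2/\varepsilon^2=\widetilde O(n/\varepsilon)$, and Theorem 1.3 applies. So for constant $\delta$ the lower bounds match Theorem 1.2 up to logarithmic factors throughout its range.

### 1.2 Additional related works

Wang and Gu [WG17] estimate sparse precision matrices, and Zhang and Tan [ZT21] recover latent Gaussian trees, with roughly $\sqrt m$ corruptions per coordinate. Their adversary may corrupt different samples in different coordinates, and their guarantees need regularity assumptions on the model. Cheng et al. [CDKS18] robustly learn binary Bayesian networks on a known graph. Katiyar et al. [KHC19] study Gaussian trees under independent additive noise.

Devroye, Mehrabian and Reddad [DMR20, Theorem 1.4] obtain total variation error $O(\sqrt{n\log n/m})$ for an unknown graph with $O(n)$ edges. Their minimum-distance method is robust, but no efficient implementation is known. The second term in Theorem 1.2 is therefore a computational cost.

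**Deviation from [GKS24].** That paper follows Bhattacharyya et al. [BGPTV23]. It pairs the edges of the true and learned trees, and splits each loss into two conditional mutual informations. We use the same pairing and splitting. We apply them to the log-likelihood ratio as a function of $x$, and then control the corruption of all edges jointly.

**Comparison with robust estimation.** Several ingredients come from that literature.

- Reweighting until the fourth moments look Gaussian is from [DKK+16].
- The entrywise semidefinite relaxation for sparse directions is from [BDLS17].
- Repeated recentering appears in [CDG19], and repeated refinement of an upper bound on $\Sigma$ in [CDGW19].
- Our truncation argument for the clean sample is in the style of [DKP20].

These tools need an approximately known covariance, or else a sample large enough to estimate a general one. Lemma 1.1 and its refinement, Lemma 4.1, remove this need for trees.

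Theorem 1.4 uses moment matching as in [DKS17] and average correlations as in [FGRVX17]. Brennan and Bresler [BB20] proved a conditional lower bound of the same shape for robust sparse mean estimation. Koehler [Koe20] used hidden matchings to prove an $n\log n$ lower bound for tree Ising models, and the first part of Theorem 1.3 adapts this idea.

### Organization of the paper

Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 proves the comparison inequality and the estimation lemmas. Section 5 proves the three theorems, and Section 6 lists open questions.

## 2 Preliminaries

All Gaussians are nondegenerate, logarithms are natural unless marked, and $\eta\log(1/\eta)=0$ at $\eta=0$. The letter $C$ denotes an absolute constant that may change from line to line. Subscripted constants are fixed. Running times assume exact arithmetic and count a polynomial-size semidefinite program (SDP) as polynomial time.

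Through Section 4, $P=N(0,\Sigma)$ is $T^*$-structured. Its correlations $\rho_{ij}$ multiply along paths of $T^*$, and its mutual informations are $I_{ij}=-\frac12\log(1-\rho_{ij}^2)$.

We identify $u\in\mathbb R^n$ with the form $u(x)=u^\top x$, and put $\|u\|^2=u^\top\Sigma u$. Define
$$\|u\|_*=\min\Big\{\sum_j\|u_j\|:\ u=\sum_ju_j,\ \text{each }u_j\text{ local}\Big\}.$$
Then $|u(x)|\le\|u\|_*|x|_{\rm loc}$. Cauchy–Schwarz gives $|x|_{\rm loc}\le|x|_P$.

Let $\xi_{i|j}$ be the residual of regressing $x_i$ on $x_j$ under $P$, scaled to norm one. Root $T^*$ at a vertex $r$. The *innovations* $\xi_v=\xi_{v|\mathrm{pa}(v)}$ and $\xi_r=x_r/\|x_r\|$ are local and orthonormal, and $|x|_P^2=\sum_v\xi_v(x)^2$.

**Fact 2.1 ([CL68]).** *$P_T$ has the same marginals as $P$ on the edges of $T$, and*
$$\mathsf{D_{KL}}(P\|P_T)=\sum_{ij\in T^*}I_{ij}-\sum_{ij\in T}I_{ij}.$$
*For any $S\succ0$, the Chow–Liu algorithm applied to $N(0,S)$ returns a zero-mean tree-structured Gaussian $\mathrm{CL}(S)$. It maximizes $\mathbb E\log Q(x)$ over all such Gaussians $Q$, for any law of $x$ with $\mathbb E\,xx^\top=S$.*

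**Fact 2.2 (see [BGPTV23]).** *For any spanning tree $T$, there is a bijection from the edges of $T$ to those of $T^*$ that sends each edge $ab$ to an edge on the $T^*$-path from $a$ to $b$.*

This follows from Hall's theorem, since the paths of any $k$ edges of $T$ together contain at least $k$ edges.

**Fact 2.3.**

*(i) For symmetric $A$, $\mathrm{Var}_{N(0,R)}(x^\top Ax)=2\,\mathrm{tr}(ARAR)$, which is monotone in $R\succeq0$. A centered Gaussian quadratic form has sub-exponential norm at most $C$ times its standard deviation [Ver18].*

*(ii) Let $p\in\{1,2\}$ and $t\ge1$. Let $Z_1,\dots,Z_m$ be i.i.d. with $\mathbb E\exp(|Z_1|^{1/p})\le2$. With probability at least $1-2e^{-t}$, their average is within $C(\sqrt{t/m}+t^p/m)$ of $\mathbb EZ_1$ [KC22, Theorem 3.1].*

**Definition 2.4 (Weights).** Let $W$ be the set of probability vectors $w\in\mathbb R^m$ with every $w_i\le\frac1{(1-\eta)m}$. The symbols $\mathbb E_w$, $\mathrm{Var}_w$ and $\mathrm{Cov}_w$ refer to the law with mass $w_i$ at $Y_i$. Put $S_w=\mathbb E_w\,xx^\top$. Let $G=\{i:Y_i=X_i\}$, and let $w^*\in W$ be uniform on $G$.

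**Definition 2.5 (Envelope).** A matrix $R$ is a *$\lambda$-envelope* if $\Sigma\preceq R\preceq(1+\lambda)\Sigma$ and $u^\top Ru\le64\|u\|^2$ for every local $u$.

With a large constant $C_1$, define
$$\omega=\sqrt{\frac{n\log n+\log(1/\delta)}m},\qquad \alpha=\omega+\eta\log\frac1\eta,$$
$$\kappa=C_1\Big(\sqrt{\frac\ell m}+\frac{\ell^2}m\Big),\qquad\varepsilon_0=\alpha^2+\eta\kappa n.$$
For any fixed $c_0>0$, the hypotheses of Theorem 1.2 with $C$ large enough give $\varepsilon_0\le c_0\varepsilon$.

## 3 Overview of our results

### 3.1 Overview of the algorithm

Let $Q=\mathrm{CL}(S_w)$ and $K=\mathsf{D_{KL}}(P\|Q)$. The function $\log(P/Q)$ has mean $K$ under $P$, and mean at most $0$ under the weights $w$. Outliers can move a mean this far only by inflating the variance. We therefore choose $w$ so that sparse quadratic forms have little more variance than they have under $N(0,R)$, where $R$ is an envelope.

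Our two main estimates are as follows.

- A $\lambda$-envelope yields a model with $K=O(\varepsilon_0+\eta\lambda)$.
- A model with $K\le\bar K$ yields an envelope with $\lambda=O(\sqrt{\bar K}+\bar K)$.

Initially we can only construct an envelope with $\lambda=O(n)$. It is therefore essential that both bounds grow only linearly in $\lambda$ and $\bar K$, and the tree structure gives this in both cases. Alternating the two steps then halves the error bound in every round.

**Algorithm 1 (Robust Chow–Liu, zero mean, $\eta\ge1/m$).**

1. Build a dictionary of local forms (Lemma 4.5).
2. Compute a $64n$-envelope $R$ (Lemma 5.1(i)).
3. Compute weights $w$ from $R$ (Lemma 4.6). Set $Q\gets\mathrm{CL}(S_w)$ and $\bar K\gets n$.
4. While $\bar K>\varepsilon$:
   - compute an envelope $R$ from $Q$ and $\bar K$ (Lemma 5.1(ii));
   - compute weights $w$ from $R$ (Lemma 4.6);
   - set $Q\gets\mathrm{CL}(S_w)$ and $\bar K\gets\bar K/2$.
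5. Return $Q$ and its tree.

### 3.2 Overview of the lower bounds

We hide a random perfect matching whose edges have correlation $\rho\asymp\sqrt{\varepsilon/n}$. An $\varepsilon$-approximate tree must contain most of these edges, and so carries $\Omega(n\log n)$ bits of information about the matching.

For Theorem 1.4, the outliers follow the same matching with correlation about $-\rho/\eta$. This makes the covariance of the mixture exactly the identity. The matching first shows in fourth moments of size $\rho^2/\eta$, which suggests the threshold $m\approx\eta^2/\rho^4$.

## 4 Proofs of the comparison and estimation lemmas

### 4.1 Comparing two Gaussian tree models

We prove Lemma 1.1 together with the following decomposition.

**Lemma 4.1.** *Let $Q$ be a zero-mean $T$-structured Gaussian, $K=\mathsf{D_{KL}}(P\|Q)$ and $f(x)=|x|_Q^2-|x|_P^2$. Then $f=\sum_j\zeta_jh_j$ for linear forms $\zeta_j,h_j$ that satisfy*

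*(a) $\sum_j\|h_j\|_*^2\le CK$;*

*(b) $\sum_j\|\zeta_j\|_*^2\le C(n+K)$;*

*(c) $\sum_j\zeta_j(x)^2\le C\big(|x|_P^2+K|x|_{\rm loc}^2\big)$ for every $x$.*

*Proof of Lemmas 1.1 and 4.1.* Rescale the coordinates to have variance one under $P$. Root both trees at $r$.

**Step 1: identities for residuals.** We have $\xi_{i|j}=(x_i-\rho_{ij}x_j)/\sqrt{1-\rho_{ij}^2}$. Direct substitution shows that $\psi_{ij}:=\xi_{i|j}^2-x_i^2$ is symmetric in $i$ and $j$, and that
$$\xi_{i|j}=\sqrt{1-\rho_{ij}^2}\;x_i-\rho_{ij}\,\xi_{j|i}.\tag{1}$$
If $j$ lies strictly between $i$ and $k$ in $T^*$, then $\rho_{ik}=\rho_{ij}\rho_{jk}$. Hence
$$\xi_{i|k}=\gamma\,\xi_{i|j}+s\,\xi_{j|k},\qquad \gamma=\sqrt{\frac{1-\rho_{ij}^2}{1-\rho_{ik}^2}},\qquad s=\rho_{ij}\sqrt{\frac{1-\rho_{jk}^2}{1-\rho_{ik}^2}}.\tag{2}$$
Here $\gamma^2+s^2=1$ and $\gamma^2=e^{-2(I_{ij}-I_{ik})}$, so $s^2\le2(I_{ij}-I_{ik})$. Since $1-\gamma\le|s|$, we obtain
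$$\|\xi_{i|k}-\xi_{i|j}\|_*^2\le8(I_{ij}-I_{ik}).\tag{3}$$
This also holds trivially when $j=k$.

**Step 2: splitting $K$ and $f$.** Write $|x|_Q^2=\sum_bq_b(x)^2$, where the $q_b$ are the innovations of $Q$. If $a$ is the $T$-parent of $b$, then $q_b=\nu\,\xi_{b|a}+\nu'x_a$ for some $\nu>0$ and $\nu'\in\mathbb R$. Using $\log\nu\le\nu-1$,
$$K_b:=\mathbb E_P\log\frac{P(x_b\mid x_a)}{Q(x_b\mid x_a)}=\frac{\nu^2+\nu'^2-1}2-\log\nu\ \ge\ \frac12\|q_b-\xi_{b|a}\|^2.\tag{4}$$
The same holds at the root, with no conditioning and with $x_r$ in place of $\xi_{b|a}$.

For each edge $ab$ of $T$, with $a$ the parent, let $cd$ be its partner from Fact 2.2. Label it so that the $T^*$-path from $a$ to $b$ visits $c$ before $d$. We allow $a=c$ and $d=b$. By Fact 2.1,
$$K=\sum_bK_b+\sum_{ab\in T}(I_{cb}-I_{ab})+\sum_{ab\in T}(I_{cd}-I_{cb}),\tag{5}$$
and every summand is nonnegative.

We have $|x|_{P_T}^2=\sum_vx_v^2+\sum_{ab\in T}\psi_{ab}$, and the same formula holds for $T^*$. Also,
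$$\psi_{ab}-\psi_{cd}=(\psi_{ab}-\psi_{cb})+(\psi_{cb}-\psi_{cd})=(\xi_{b|a}^2-\xi_{b|c}^2)+(\xi_{c|b}^2-\xi_{c|d}^2).$$
Therefore
$$f=(q_r^2-x_r^2)+\sum_{ab\in T}(q_b^2-\xi_{b|c}^2)+\sum_{ab\in T}(\xi_{c|b}^2-\xi_{c|d}^2).\tag{6}$$

**Step 3: factoring the terms.** We write each term of (6) as a sum of products $\zeta h$ with $\zeta=\zeta'+\zeta''$. The forms $\zeta''$ and $h$ will be small.

For $q_b^2-\xi_{b|c}^2$, take $h=q_b-\xi_{b|c}$, $\zeta'=2q_b$ and $\zeta''=-h$. Treat $q_r^2-x_r^2$ in the same way.

The term $\xi_{c|b}^2-\xi_{c|d}^2$ vanishes if $b=d$. Otherwise there are two cases.

*Case 1: $d$ is the $T^*$-parent of $c$.* Then $\xi_{c|d}=\xi_c$. Take $h=\xi_{c|b}-\xi_{c|d}$, $\zeta'=2\xi_c$ and $\zeta''=h$.

*Case 2: $c$ is the $T^*$-parent of $d$.* Then $b$ is a strict descendant of $d$ in $T^*$. Put $\rho=\rho_{cd}$, $\beta=\rho_{db}$, $\bar\rho=\sqrt{1-\rho^2}$ and $\bar\beta=\sqrt{1-\beta^2}$. Take $\gamma$ and $s$ from (2) with $(i,j,k)=(c,d,b)$. Then $|\rho\bar\beta|\le|s|$, and
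$$\xi_{c|b}^2-\xi_{c|d}^2=s^2(\xi_{d|b}^2-\xi_{c|d}^2)+2s\gamma\,\xi_{c|d}\,\xi_{d|b}.$$
By (1), $\xi_{c|d}=\bar\rho x_c-\rho\xi_d$ and $\xi_{d|b}=\bar\beta x_d-\beta\xi_{b|d}$. Also $x_d=\rho x_c+\bar\rho\xi_d$. Substituting gives
$$\xi_{c|d}\,\xi_{d|b}=\xi_d\,(\bar\rho^2\bar\beta x_c-\rho\,\xi_{d|b})+(\rho\bar\rho\bar\beta x_c-\bar\rho\beta\,\xi_{b|d})\,x_c.$$
So the term is the sum of the following three products:
$$\begin{array}{c|c|c}
\zeta'&\zeta''&h\\ \hline
0&s(\xi_{d|b}+\xi_{c|d})&s(\xi_{d|b}-\xi_{c|d})\\
\xi_d&0&2s\gamma(\bar\rho^2\bar\beta x_c-\rho\,\xi_{d|b})\\
-\bar\rho\beta\,\xi_{b|d}&\rho\bar\rho\bar\beta\,x_c&2s\gamma\,x_c
\end{array}$$
Every form in the last two columns has $\|\cdot\|_*\le4|s|$, and $s^2\le2(I_{cd}-I_{cb})$.

Summing over all products and using (3), (4) and (5), we get
$$\sum_j\big(\|h_j\|_*^2+\|\zeta_j''\|_*^2\big)\le CK.\tag{7}$$
This proves (a). There are at most $4n$ products. Each $\zeta'$ is local, with norm at most $2$, or at most $2+2\sqrt{2K_b}$ when $\zeta'=2q_b$. This proves (b).

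**Step 4: summing the forms $\zeta'$ at a point.** The forms $2q_b$ contribute $4|x|_Q^2$ to $\sum_j\zeta_j'(x)^2$. Each edge of $T^*$ is a partner exactly once, so the forms $2\xi_c$ and $\xi_d$ contribute at most $4|x|_P^2$.

It remains to handle the last row of the table. Let $(d,b]$ denote the vertices on the path from $d$ down to $b$, excluding $d$. The form $\xi_{b|d}$ is a unit vector in the span of the orthonormal forms $\xi_v$ with $v\in(d,b]$. For each such $v$ we have $\beta^2\le\rho_{dv}^2$. Cauchy–Schwarz gives
$$\bar\rho^2\beta^2\,\xi_{b|d}(x)^2\le\sum_{v\in(d,b]}\bar\rho^2\rho_{dv}^2\,\xi_v(x)^2=\sum_{v\in(d,b]}\big(\rho_{dv}^2-\rho_{\mathrm{pa}(d),v}^2\big)\,\xi_v(x)^2.$$
Each $d$ occurs at most once. For fixed $v$, the nonnegative coefficients $\rho_{dv}^2-\rho_{\mathrm{pa}(d),v}^2$ telescope over the non-root ancestors $d$ of $v$, so their sum is at most $1$. The last row therefore contributes at most $|x|_P^2$ in total.

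Put $y=\sqrt K\,|x|_{\rm loc}$. Together with (7), we have shown that
$$\sum_j\zeta_j(x)^2\le C\big(|x|_P^2+|x|_Q^2+y^2\big),\qquad\sum_jh_j(x)^2\le Cy^2.\tag{8}$$
By Cauchy–Schwarz,
$$\big|\,|x|_Q^2-|x|_P^2\,\big|\le Cy\,(|x|_P+|x|_Q+y).$$
If $|x|_P+|x|_Q>y$, dividing by $|x|_P+|x|_Q$ proves Lemma 1.1. Otherwise that lemma is immediate. Finally, substituting $|x|_Q\le|x|_P+C_0y$ into (8) proves (c). ∎

**Corollary 4.2.** *In the setting of Lemma 4.1, let $\sigma^2=\mathrm{Var}_Pf$ and let $R$ be a $\lambda$-envelope. Then*
$$\sigma^2\le CK(1+K),\qquad\mathrm{Var}_{N(0,R)}f\le\sigma^2+CK(\lambda+K).$$

*Proof.* Let $Z$ and $H$ be the matrices with rows $\zeta_j$ and $h_j$. By Fact 2.3(i),
$$\mathrm{Var}_{N(0,R)}f\le2\|R^{1/2}Z^\top HR^{1/2}\|_F^2\le2\|ZR^{1/2}\|_{\rm op}^2\,\|HR^{1/2}\|_F^2.$$
If $x=R^{1/2}y$ for a Euclidean unit vector $y$, then $|x|_P^2\le1+\lambda$ and $|x|_{\rm loc}\le8$. So (c) bounds the squared operator norm by $C(1+\lambda+K)$. Since $h^\top Rh\le64\|h\|_*^2$, part (a) bounds the squared Frobenius norm by $CK$. Thus
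$$\mathrm{Var}_{N(0,R)}f\le CK(1+\lambda+K).$$
With $R=\Sigma$ this is the first claim. It also gives the second claim for $\lambda\ge1$. For $\lambda<1$, use $\mathrm{Var}_{N(0,R)}f\le(1+\lambda)^2\sigma^2\le\sigma^2+3\lambda\sigma^2$ and the first claim. ∎

### 4.2 Properties of the clean sample

For the rest of Section 4, and in Lemmas 5.1 and 5.2, assume that $1/m\le\eta\le1/e$ and that $\varepsilon_0\le c_0$ for a sufficiently small constant $c_0$. In particular, $\eta\le\alpha\le\sqrt{c_0}$.

Call a nonzero quadratic form *simple* if it has at most $3n$ monomials or is the square of a linear form. Let $\mathcal F$ consist of the functions $(f-\mathbb E_Pf)/\sqrt{\mathrm{Var}_Pf}$ with $f$ simple. By Fact 2.3(i), we can fix $M=C\log(1/\eta)\ge1$ such that
$$\mathbb E_P(|g|-M)_+\le\eta,\qquad\mathbb E_P(g^2-M^2)_+\le\eta\qquad\text{for all }g\in\mathcal F.$$
Write $\widehat{\mathbb E}$ for the average over $X_1,\dots,X_m$.

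**Lemma 4.3.** *With probability at least $1-\delta$, the following statements all hold.*

*(E1) Each set $\{|u(x)|\le t\}$ with $u$ local, and each set $\{x_j/x_i\le t\}$, has empirical probability within $1/20$ of its probability under $P$.*

*(E2) Let $\varphi(t)$ be one of $t$, $(|t|-M)_+$ and $\min\{t^2,M^2\}/(2M)$. Then $|(\widehat{\mathbb E}-\mathbb E_P)\varphi(g)|\le C\omega$ for all $g\in\mathcal F$.*

*(E3) If $g$ and $g'$ are each a product of two local forms of norm at most $2$, then*
$$\big|\widehat{\mathbb E}[(g-\mathbb E_Pg)(g'-\mathbb E_Pg')]-\mathrm{Cov}_P(g,g')\big|\le\kappa.$$

*Proof.* We show that each statement fails with probability at most $\delta/3$.

(E1) For a fixed pair of coordinates, the sets are Boolean combinations of a bounded number of half-planes. They therefore have bounded VC dimension. Apply the VC inequality and a union bound over pairs, using $m\ge\ell/c_0$.

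(E2) In $L^2(P)$, the set $\mathcal F$ is a union of at most $n^{6n}$ unit spheres of dimension at most $3n$ and one $2$-Lipschitz image of the unit sphere of $\mathbb R^n$. For each $j\ge1$ it thus has a $2^{-j}$-net of size at most $\exp(Cjn\log n)$.

Given $g$, let $g_j$ be a nearest point of the $j$-th net, and put $g_0=0$. Each $\varphi$ is $1$-Lipschitz, so $\varphi(g_j)-\varphi(g_{j-1})$ has sub-exponential norm at most $C2^{-j}$. Apply Fact 2.3(ii) with $p=1$ and $t=Cjm\omega^2$. Take a union bound over $\varphi$, $j$ and pairs of net points. Outside an event of probability $\delta/3$, every increment at level $j$ has deviation at most $C2^{-j}(\sqrt j\,\omega+j\omega^2)$. Summing over $j$ gives (E2).

(E3) The expression inside the absolute value is linear in each of the four forms. Fix an orthonormal basis for the forms on each pair of coordinates. Up to a constant factor, it suffices to bound the expression for the at most $n^8$ quadruples $u_1,\dots,u_4$ of basis forms. For these, the averaged variable $Z$ satisfies $|Z|^{1/2}\le C(1+\sum_ku_k(X)^2)$. After scaling $Z$ by a constant, apply Fact 2.3(ii) with $p=2$ and $t=C\ell$. ∎

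We now condition on (E1)–(E3). The rest of the analysis is deterministic, so every round can reuse the same sample.

**Lemma 4.4.** *Let $w\in W$.*

*(i) $S_w\succeq\Sigma/2$ and $S_{w^*}\preceq2\Sigma$.*

*(ii) Let $f$ be simple, with $\sigma^2=\mathrm{Var}_Pf$. If $\mathrm{Var}_wf\le\sigma^2+V$ for some $V\ge0$, then*
$$(\mathbb E_wf-\mathbb E_Pf)^2\le C(\alpha^2\sigma^2+\eta V).$$

*Proof.* Put $v_i=(1-\eta)w_i$ for $i\in G$, and $v_i=0$ otherwise. Note that $(1-\eta)\sum_{i\notin G}w_i\le\eta$. Hence the numbers $1/m-v_i$ lie in $[0,1/m]$ and sum to at most $2\eta$. For $g\in\mathcal F$, (E2) gives
$$\Big|\sum_iv_ig(X_i)\Big|\le|\widehat{\mathbb E}g|+2\eta M+\widehat{\mathbb E}(|g|-M)_+\le C\alpha,\tag{9}$$
$$\sum_iv_ig(X_i)^2\ge\widehat{\mathbb E}\min\{g^2,M^2\}-2\eta M^2\ge1-CM\alpha.\tag{10}$$

For (i), apply (9) to $g=(u^2-1)/\sqrt2$, where $u$ is any linear form with $\|u\|=1$. This shows that $\sum_iv_iu(X_i)^2$ is within $C\alpha$ of $1$. The sum is at most $u^\top S_wu$, and it equals $(1-\eta)u^\top S_wu$ when $w=w^*$.

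For (ii), let $g$ be the standardization of $f$ and let $\Delta=\mathbb E_wg$. Then $\mathbb E_wg^2\le1+V/\sigma^2+\Delta^2$. By (10),
$$(1-\eta)\sum_{i\notin G}w_ig(Y_i)^2\le V/\sigma^2+\Delta^2+CM\alpha.$$
Use (9) on $G$ and Cauchy–Schwarz outside $G$ to get
$$(1-\eta)|\Delta|\le C\alpha+\sqrt{\eta\,(V/\sigma^2+\Delta^2+CM\alpha)}.$$
Since $\eta M\le C\alpha$ and $\eta$ is small, this gives $\Delta^2\le C(\alpha^2+\eta V/\sigma^2)$. ∎

### 4.3 A dictionary of local forms

**Lemma 4.5.** *One can compute a set $\mathcal D$ of at most $n^2$ local forms, each of norm at most $2$, with the following property. Every local $u$ is a combination of members of $\mathcal D$ whose coefficients have $\ell_1$-norm at most $2\|u\|$.*

*Proof.* All medians are taken over the corrupted sample, with a ratio read as $0$ if its denominator vanishes. By (E1) and $\eta\le1/20$, each median below lies between the $0.4$ and $0.6$ quantiles under $P$.

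For local $u$, let $\widehat s(u)$ be the median of $|u(x)|$. The two quantiles of $|N(0,1)|$ lie in $[1/2,1]$. Hence $u/\widehat s(u)$ has norm in $[1,2]$.

For $i<j$, let $\widehat\beta_{ij}$ be the median of $x_j/x_i$. Put into $\mathcal D$ the two forms
$$z=\frac{x_i}{\widehat s(x_i)},\qquad z'=\frac{x_j-\widehat\beta_{ij}x_i}{\widehat s(x_j-\widehat\beta_{ij}x_i)}.$$
Write $x_j=\beta x_i+\nu\,\xi_{j|i}$. Under $P$, the ratio $x_j/x_i$ is Cauchy with center $\beta$ and scale $\nu/\|x_i\|$. So $|\widehat\beta_{ij}-\beta|\,\|x_i\|\le\nu\tan(\pi/10)<\nu/2$. It follows that the correlation of $z$ and $z'$ is at most $1/2$ in absolute value. Consequently,
$$\|\theta z+\theta'z'\|\ge\tfrac12\big(|\theta|\,\|z\|+|\theta'|\,\|z'\|\big)\ge\tfrac12(|\theta|+|\theta'|).\qquad∎$$

### 4.4 Reweighting the sample

Let $\phi(x)=(z(x)z'(x))_{z,z'\in\mathcal D}$. This vector has at most $n^4$ entries.

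**Lemma 4.6.** *Given $R\succeq\Sigma$, one can use $O(\log m)$ SDPs to find $w\in W$ such that, for every coefficient vector $\theta$,*
$$\mathrm{Var}_w(\theta^\top\phi)\le(1+27\eta)\Big(\mathrm{Var}_{N(0,R)}(\theta^\top\phi)+\kappa\|\theta\|_1^2\Big).$$

*Proof.* The matrix $\Gamma=\mathrm{Cov}_{N(0,R)}(\phi)$ is computable from $R$. For symmetric $A$, define
$$\Psi(A)=\min\big\{t\ge0:\ A\preceq t\,\Gamma+E\text{ for some symmetric }E\text{ with }\max_{i,j}|E_{ij}|\le t\kappa\big\}.$$
The function $\Psi$ is monotone in the semidefinite order, subadditive and positively homogeneous. It suffices to find $w$ with $\Psi(\mathrm{Cov}_w\phi)\le1+27\eta$.

Write $y^{\otimes2}=yy^\top$. We have
$$\mathrm{Cov}_{w^*}\phi\preceq\mathbb E_{w^*}(\phi-\mathbb E_P\phi)^{\otimes2}\preceq(1-\eta)^{-1}\,\widehat{\mathbb E}(\phi-\mathbb E_P\phi)^{\otimes2}.$$
Fact 2.3(i) gives $\mathrm{Cov}_P\phi\preceq\Gamma$. Together with (E3), this shows that $\Psi(\mathrm{Cov}_{w^*}\phi)\le1+2\eta$.

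Put $\mu^*=\mathbb E_{w^*}\phi$. We claim that every $w\in W$ satisfies
$$(\mathbb E_w\phi-\mu^*)^{\otimes2}\preceq4\eta\,(\mathrm{Cov}_w\phi+\mathrm{Cov}_{w^*}\phi).\tag{11}$$
The total variation distance between $w$ and $w^*$ is at most $p=\eta/(1-\eta)$. Couple them optimally, and let $U$ be the difference of the two values of $\theta^\top\phi$. Then $U\ne0$ with probability at most $p$, so $(\mathbb EU)^2\le p\,\mathbb EU^2$. This rearranges to $(\mathbb EU)^2\le\frac p{1-p}\mathrm{Var}\,U$. Since $\frac p{1-p}\le2\eta$ and $\mathrm{Var}\,U$ is at most twice the sum of the two variances, (11) follows.

Start from $\mu_0=0$. For $j\ge1$, let $w^{(j)}$ minimize $\Psi\big(\mathbb E_w(\phi-\mu_{j-1})^{\otimes2}\big)$ over $w\in W$. This is an SDP in $(w,t,E)$. Let $t_j$ be its value, and put
$$\mu_j=\mathbb E_{w^{(j)}}\phi,\qquad b_j=\Psi\big((\mu_j-\mu^*)^{\otimes2}\big).$$
Comparing with $w^*$ gives
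$$\Psi(\mathrm{Cov}_{w^{(j)}}\phi)\le t_j\le1+2\eta+b_{j-1}.$$
By (11),
$$b_j\le4\eta\,(t_j+1+2\eta)\le12\eta+b_{j-1}/2.$$
By Lemma 4.4(i), the entries of $\mu^*$ are at most $8$ in absolute value. Hence $b_0\le64/\kappa\le64m$. For $J=\lceil\log_2(64m^2)\rceil$ we get $b_J\le24\eta+1/m\le25\eta$. Return $w^{(J+1)}$. ∎

## 5 Proofs of structure learning results

### 5.1 Transfer to the zero-mean case

As in [GKS24], we take differences of samples. The points $(Y_{2i-1}-Y_{2i})/\sqrt2$ form a $3\eta$-corrupted sample of size $\lfloor m/2\rfloor$ from $N(0,\Sigma)$. By Fact 2.1, this distribution has the same $\varepsilon$-approximate trees as $N(\mu,\Sigma)$, because their mutual informations agree.

We may also round the corruption rate down until the corruption budget is an integer. These steps change only the constant in Theorem 1.2. We can therefore assume that $\mu=0$, that $\varepsilon_0\le c_0\varepsilon$, and that either $\eta=0$ or $1/m\le\eta\le1/e$.

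### 5.2 Learning tree-structured distributions from corrupted samples

We first construct the envelopes.

**Lemma 5.1.** *Each of the following can be computed with at most one SDP.*

*(i) A $64n$-envelope.*

*(ii) A $C_2(\sqrt{\bar K}+\bar K)$-envelope, given a zero-mean tree-structured Gaussian $Q$ and a number $\bar K\ge\mathsf{D_{KL}}(P\|Q)$.*

*Proof.* Consider the constraints
$$w\in W,\qquad z^\top S_wz\le8\quad\text{for all }z\in\mathcal D.\tag{12}$$
By Lemma 4.4(i), $w^*$ satisfies them. For any solution $w$, put $R=2S_w$. The same lemma gives $R\succeq\Sigma$. By Lemma 4.5 and the triangle inequality, $u^\top Ru\le64\|u\|^2$ for every local $u$.

(i) For any solution of (12), $\mathrm{tr}(\Sigma^{-1}R)=\sum_v\xi_v^\top R\,\xi_v\le64n$. Hence $R\preceq64n\Sigma$.

(ii) Put $t=C_0\sqrt{\bar K}$. Lemma 1.1 and $|x|_{\rm loc}\le|x|_P$ give
$$(1-t)|x|_P\le|x|_Q\le(1+t)|x|_P.$$
In particular, $\Sigma\preceq(1+t)^2\Sigma_Q$.

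If $t\le1/2$, return $(1+t)^2\Sigma_Q$. It is a $16t$-envelope, because
$$(1+t)^2\Sigma_Q\preceq\Big(\frac{1+t}{1-t}\Big)^2\Sigma\preceq(1+16t)\Sigma\preceq9\Sigma.$$

If $t>1/2$, add the constraint $S_w\preceq2(1+t)^2\Sigma_Q$ to (12). The vector $w^*$ remains feasible. Return $R=2S_w$ for any solution. If $x=R^{1/2}y$ for a Euclidean unit vector $y$, then $|x|_Q\le2(1+t)$ and $|x|_{\rm loc}\le8$. Lemma 1.1 gives $|x|_P\le2+10t\le14t$. Hence $R\preceq196t^2\Sigma$. ∎

Next we bound the error of a single fit.

**Lemma 5.2.** *Let $R$ be a $\lambda$-envelope, let $w$ be given by Lemma 4.6, and let $Q=\mathrm{CL}(S_w)$. Then $\mathsf{D_{KL}}(P\|Q)\le C_3(\varepsilon_0+\eta\lambda)$.*

*Proof.* By Lemma 4.4(i), $S_w\succ0$, so $K=\mathsf{D_{KL}}(P\|Q)$ is finite. Assume $K>0$. Let $f=|x|_Q^2-|x|_P^2$ and $\sigma^2=\mathrm{Var}_Pf$. The form $f$ has at most $3n$ monomials, so it is simple.

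The function $\log(P/Q)$ equals $f/2$ plus a constant. Its mean under $P$ is $K$, and its mean under $w$ is at most $0$ by Fact 2.1. Thus
$$2K\le\mathbb E_Pf-\mathbb E_wf.\tag{13}$$
By Lemmas 4.1 and 4.5, we can write $f=\theta^\top\phi$ with
$$\|\theta\|_1\le4\sum_j\|\zeta_j\|_*\|h_j\|_*\le C\sqrt{K(n+K)}.$$
Lemma 4.6 and Corollary 4.2 now give
$$\mathrm{Var}_wf\le\sigma^2+CK\big(\eta+\lambda+K+\kappa(n+K)\big).$$
Combine this with Lemma 4.4(ii), (13) and $\sigma^2\le CK(1+K)$. After dividing by $K$, we get
$$K\le C(\alpha^2+\eta^2+\eta\kappa n+\eta\lambda)+C(\alpha^2+\eta+\eta\kappa)\,K.$$
For small $c_0$, the coefficient of $K$ on the right is at most $1/2$. Since $\eta\le\alpha$, the lemma follows. ∎

*Proof of Theorem 1.2.* Make the reductions of Section 5.1. Suppose first that $\eta\ge1/m$, and condition on the event of Lemma 4.3. We show that Algorithm 1 maintains $\mathsf{D_{KL}}(P\|Q)\le\bar K$.

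After Step 3, the divergence is at most $C_3(\varepsilon_0+64\eta n)\le n$, provided $c_0$ is small.

Now suppose the invariant holds with $\bar K>\varepsilon$. Then $\varepsilon_0\le c_0\bar K$ and $\eta\le\sqrt{\varepsilon_0}\le\sqrt{c_0}\min\{1,\sqrt{\bar K}\}$. By Lemmas 5.1 and 5.2, the next model has divergence at most
$$C_3\Big(\varepsilon_0+C_2\eta\big(\sqrt{\bar K}+\bar K\big)\Big)\le C_3\big(c_0+2C_2\sqrt{c_0}\big)\bar K\le\bar K/2.$$
So the loop ends after $\lceil\log_2(n/\varepsilon)\rceil$ rounds, with divergence at most $\varepsilon$. In total the algorithm solves $O(\log^2m)$ SDPs of size $\mathrm{poly}(n,m)$.

If $\eta=0$, return the Chow–Liu fit to the empirical second moment matrix. Inequality (13) holds with uniform weights. The proof of (E2) for $\varphi(t)=t$ does not involve $\eta$, and gives $2K\le C\omega\sigma$ with probability at least $1-\delta$. Corollary 4.2 then gives $K\le C\omega^2(1+K)$, and so $K\le\varepsilon$.

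In both cases, $\mathsf{D_{KL}}(P\|P_T)\le\mathsf{D_{KL}}(P\|Q)\le\varepsilon$. ∎

### 5.3 Information-theoretic lower bounds

Let $k=\lfloor n/2\rfloor$ and $\rho=\sqrt{8\varepsilon/k}$. For a permutation $\pi$ of $[k]$, let $A_\pi$ be the $n\times n$ adjacency matrix of the matching with edges $\{i,k+\pi(i)\}$. Define
$$P_{\pi,t}=N(0,I+tA_\pi),\qquad P_\pi=P_{\pi,\rho},\qquad P_0=N(0,I).$$
Each $P_\pi$ is tree-structured.

**Observation 5.3.** *For uniformly random $\pi$, a fixed tree is $\varepsilon$-approximate for $P_\pi$ with probability at most $e^{-\Omega(n\log n)}$.*

*Proof.* Each matching edge has mutual information at least $\rho^2/2=4\varepsilon/k$, and all other pairs have none. By Fact 2.1, the tree must contain at least $j=\lceil3k/4\rceil$ matching edges. It has at most $4^k$ subsets of edges. A given set of $j$ edges lies in the matching with probability at most $(k-j)!/k!\le1/j!$. A union bound finishes the proof. ∎

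*Proof of Theorem 1.3.* We use a standard consequence of data processing. If an event has probabilities $p$ and $q$ under two laws, the divergence from the first law to the second is at least $p\log(1/q)-\log2$.

Draw $\pi$ uniformly and run the learner on $m$ samples from $P_\pi$. The mutual information between $\pi$ and the output is at most $m\,\mathsf{D_{KL}}(P_\pi\|P_0)\le mk\rho^2=8m\varepsilon$. Success has probability at least $9/10$ under the joint law of $\pi$ and the output. Under the product of their marginals it has probability $e^{-\Omega(n\log n)}$, by Observation 5.3. Hence $m=\Omega(n\log n/\varepsilon)$.

Next fix a triangle. On samples from $P_0$, the learner omits some edge $e$ of the triangle with probability at least $1/3$. Let $P_e$ have unit variances, with $e$ as its only correlated pair and mutual information $2\varepsilon$ on that pair. Every $\varepsilon$-approximate tree for $P_e$ contains $e$. Since $\mathsf{D_{KL}}(P_0\|P_e)=\exp(4\varepsilon)-1-2\varepsilon=O(\varepsilon)$, we get
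$$Cm\varepsilon\ge\tfrac13\log(1/\delta)-\log2=\Omega(\log(1/\delta)).$$

Finally, suppose that $\varepsilon\le\eta^2/100$. Since $\mathsf{D_{KL}}(P_e\|P_0)=2\varepsilon$, Pinsker's inequality gives $\mathsf{d_{TV}}(P_e,P_0)\le\eta/10$. The adversary can use an optimal coupling to turn a sample from $P_e$ into a sample from $P_0$. By Markov's inequality, this exceeds its budget with probability at most $1/10$. The learner then fails with probability at least $1/3-1/10>\delta$. ∎

### 5.4 Statistical query lower bound

*Proof of Theorem 1.4.* Keep the notation of Section 5.3, and put
$$\tau=\frac{(1-\eta)\rho}\eta,\qquad D_\pi=(1-\eta)P_{\pi,\rho}+\eta P_{\pi,-\tau}.$$
For small $c$, the hypotheses give $\rho^2\le\tau^2\le1/(4L)$.

Let $t$ equal $\rho$ with probability $1-\eta$, and $-\tau$ otherwise. Then $\mathbb Et=0$ and $\mathbb Et^2=\rho\tau$. Since $|t|\le\tau$, we have $|\mathbb Et^j|\le\rho\tau^{j-1}$ for $j\ge2$.

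**Pairwise correlations.** Suppose $\pi^{-1}\pi'$ has $z$ cycles, of lengths $l_1,\dots,l_z$. The matrix $A_\pi A_{\pi'}$ consists of two permutation blocks with this cycle type. A Gaussian integral therefore gives
$$\int\frac{P_{\pi,t}\,P_{\pi',t'}}{P_0}=\det(I-tt'A_\pi A_{\pi'})^{-1/2}=\prod_{i=1}^z\frac1{1-(tt')^{l_i}}.$$
As a power series in $tt'$, the product has nonnegative coefficients that are at most those of $(1-tt')^{-z}$. Average over independent copies $t$ and $t'$. The linear term vanishes, so
$$\chi(\pi,\pi'):=\int\frac{D_\pi D_{\pi'}}{P_0}-1\le\frac{\rho^2}{\tau^2}\Big((1-\tau^2)^{-z}-1-z\tau^2\Big).$$
By Taylor's theorem, this is at most $\rho^2\tau^2z^2(1-\tau^2)^{-z-2}$. We have $(1-\tau^2)^{-1}\le4^{\tau^2}\le2^{1/(2L)}$ and $z^2\le CL^2\,2^{z/(2L)}$. Hence
$$\chi(\pi,\pi')\le CL^2\rho^2\tau^2\,2^{z/L}.\tag{14}$$

**Average correlations.** Let $\mathcal A$ contain at least a $2^{-L}$ fraction of all permutations. Let $D_{\mathcal A}$ be the average of $D_\pi$ over $\pi\in\mathcal A$.

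For independent uniform $\pi$ and $\pi'$, the generating function for the number of cycles gives $\mathbb E\,2^z=k+1\le2^L$. So $\mathbb E[2^z\mid\pi,\pi'\in\mathcal A]\le2^{3L}$, and Jensen's inequality gives $\mathbb E[2^{z/L}\mid\pi,\pi'\in\mathcal A]\le8$. By (14),
$$\chi^2(D_{\mathcal A}\|P_0)=\mathbb E\big[\chi(\pi,\pi')\mid\pi,\pi'\in\mathcal A\big]\le\frac{CL^2\varepsilon^2}{\eta^2n^2}\le\frac1{2m}.\tag{15}$$

**Answering one query.** Fix a query $g$, and put $p_0=\mathbb E_{P_0}g$ and $p_\pi=\mathbb E_{D_\pi}g$. Let $\Delta_0=\sqrt{p_0(1-p_0)/(2m)}$. By (15) and Cauchy–Schwarz, $|\mathbb E_{D_{\mathcal A}}g-p_0|\le\Delta_0$ for every such $\mathcal A$. So each of the sets $\{\pi:p_\pi>p_0+\Delta_0\}$ and $\{\pi:p_\pi<p_0-\Delta_0\}$ has measure less than $2^{-L}$.

For every other $\pi$, the difference $\Delta=|p_\pi-p_0|$ satisfies
$$2m\Delta^2\le p_0(1-p_0)\le p_\pi(1-p_\pi)+\Delta.$$
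Hence $\Delta\le\max\{1/m,\sqrt{p_\pi(1-p_\pi)/m}\}$, and $p_0$ is a legal answer for $D_\pi$.

**Completing the proof.** Let the oracle answer $p_0$ whenever this is legal, and answer exactly otherwise. Suppose the algorithm makes fewer than $2^L/8$ queries, and fix its random coins. Answering every query by its $P_0$-mean determines one sequence of queries and one output tree. By a union bound, the actual run is identical to this one for at least $3/4$ of the permutations. By Observation 5.3, the algorithm succeeds for at most a fraction $1/4+e^{-\Omega(n\log n)}<2/3$ of the permutations. Averaging over the coins gives a contradiction. ∎

## 6 Conclusion

Gaussian tree models can be learned in polynomial time from $\widetilde O(n/\varepsilon+\eta^2n^2/\varepsilon^2)$ samples under adversarial corruption. Efficient SQ algorithms cannot improve this by more than logarithmic factors. This answers the robustness question of [GKS24] for tree-structured Gaussians.

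Three questions remain. Our running time is a much larger polynomial than the $O(mn^2)$ of Chow–Liu, and a faster algorithm would be useful. The second term is shown to be necessary only in the SQ model, and a reduction from a standard hardness assumption would strengthen that evidence. Finally, a factor $\log^2(1/\eta)$ separates our smallest error from the limit in Theorem 1.3.
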